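# Inverse-Square Decay of Conditional Mutual Information in All Finitely Correlated States

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix product density operators are the standard description of mixed states on a quantum spin chain. Whether such a state is close to the Gibbs state of a local Hamiltonian depends on how fast its conditional mutual information decays. Exponential decay is known for several subclasses, and recent examples show that it fails in general. This work determines the worst-case rate up to logarithmic factors. For *every* translation-invariant state of finite bond dimension, the conditional mutual information across $\ell$ sites is $\tilde{\mathcal O}(1/\ell^2)$, uniformly in the sizes of the outer regions. The exponent 2 is optimal. We assume no mixing, no injectivity and no local purification. As a consequence, any $N$ consecutive sites have an approximate parent Hamiltonian of range $\tilde{\mathcal O}(N^{1/3})$, and this exponent is also optimal.

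## 1 Introduction

A state on a chain is approximately Markov if, for adjacent intervals $A,B,C$, the conditional mutual information $I(A:C|B)$ is small whenever $B$ is long. This property lets one rebuild $C$ from $B$ [1] and approximate the state by a local Gibbs state [2]. It is also used to classify mixed-state phases [3].

Local Gibbs states in one dimension are well approximated by matrix product density operators (MPDOs). Chen, Kato and Brandão [4] asked for a converse: when does an MPDO have a local parent Hamiltonian? They proved exponential decay of $I(A:C|B)$ for several families and conjectured it for generic MPDOs. It cannot hold for all of them, because depth-two circuits of channels can already produce algebraic decay [5]. This leaves the general question:

> *How slowly can conditional mutual information decay, and how nonlocal must a parent Hamiltonian be, if only the bond dimension is bounded?*

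The known exponential bounds follow a hidden quantum memory that emits the sites one at a time, and they use special structure of that process. In general there need not be any finite quantum memory [6].

**Our contributions.** We answer the question, up to logarithms, for all translation-invariant states of finite bond dimension on the infinite chain. These are the *finitely correlated states* of [7]. Our main theorem gives $I(A:C|B)=\tilde{\mathcal O}(|B|^{-2})$, and a free-fermion state shows that the exponent cannot be raised. Our second result concerns the best Gibbs approximation of range $R$ to $N$ sites. Its relative entropy error is always $\tilde{\mathcal O}(N/R^3)$, and the same example matches this bound.

The starting point is the analysis of undercomplete POMDPs by Jin, Kakade, Krishnamurthy and Liu [8]. They never identify the hidden state. They invert a well-conditioned local map, so that short windows of observations control long trajectories, and they weight the error in each direction by how often that direction is visited. We use both ideas. A local inverse controls all the conditional information except a part carried by rarely populated directions. The new step is to show that the rare directions belonging to different cuts of the chain are almost orthogonal.

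### 1.1 Related work

Several obstructions to exponential decay are known. Newsom and Levin [5] obtain algebraic decay from a depth-two circuit of fermionic Gaussian channels. Negari, Zou and Hsieh [9] obtain it from local dissipation on spins. Our extremal example is also Gaussian, and we claim no novelty for the existence of algebraic decay. We include an exact computation to show that our upper bounds are tight.

On the positive side, [4] proves exponential decay when the generating channel has a forgetful component, or is bistochastic with trivial correctable algebra. Hirche, George, Nuradha and Wilde [10] derive exponential decay from conditional contraction coefficients, in particular for full-rank Choi operators. Svetlichnyy and Kennedy [11] treat purely generated states. Negari et al. [12] prove an $\mathcal O(1/\mathrm{distance})$ bound for clustering fermionic Gaussian states, with $A$ and $C$ of fixed size. We know of no published rate valid for every finitely correlated state. The generic conjecture of [4] is a separate question, which we do not address.

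Finally, representations through observable quantities go back to Jaeger [13] and to Hsu, Kakade and Zhang [14]. They have been used for tomography of quantum chains [15, 16]. We also use Frenkel's integral formula for relative entropy [17], Kosaki's variational expression [18] in the manner of the stability estimates of Carlen and Vershynina [19], and the maximum-entropy argument of [2].

## 2 Preliminaries

**Notation.** Logarithms are natural. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. For Hermitian $X$, $X_-\ge0$ is its negative part and $\mathbf 1[a\le X<b]$ is a spectral projection. For $X\ge 0$ of any trace, $S(X)=-\operatorname{Tr}X\log X$. The relative entropy is $D(\cdot\|\cdot)$, and

$$I(A:C|B)_X=S(X_{AB})+S(X_{BC})-S(X_B)-S(X_{ABC}).$$

This quantity is nonnegative by strong subadditivity, and homogeneous of degree one in $X$. The letter $c$ denotes absolute constants, which may change from line to line. The notation $\tilde{\mathcal O}$ hides logarithms and constants depending on the state.

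### 2.1 Translation-invariant states

Let $\omega$ be a translation-invariant state on a chain of finite-dimensional sites indexed by $\mathbb Z$. Its density matrix on a finite interval $X$ is $\rho_X$. Let $S_k$ be the entropy of $k$ consecutive sites. By strong subadditivity, $h_k=S_{k+1}-S_k$ decreases to the entropy density $h$. Put $e_k=h_k-h$.

For adjacent intervals $A,B,C$ with $|B|=\ell$,

$$I(A:C|B)=\sum_{k=\ell}^{\ell+|C|-1}\big(h_k-h_{k+|A|}\big)\le \min\{|A|,|C|\}\,e_\ell. \tag{1}$$

The inequality uses the symmetry of the left side in $|A|$ and $|C|$.

**The objective.** We want to bound

$$I_\ell:=\sup_{A,C}I(A:C|B)=\sum_{k\ge \ell}e_k .$$

By (1), the supremum is also the limit as $|A|,|C|\to\infty$.

### 2.2 The observable representation

For local Hermitian operators $x$ to the left of a cut and $y$ to its right, let

$$\operatorname{cov}(x,y)=\omega(x\otimes y)-\omega(x)\omega(y).$$

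Suppose this bilinear form has finite rank $r\ge1$. (Rank zero gives a product state.) For some $m$ we can then choose Hermitian contractions $x_1,\dots,x_r$ and $y_1,\dots,y_r$ of mean zero, supported on the $m$ sites to the left and right of the cut respectively, such that $P_{kl}=\operatorname{cov}(x_k,y_l)$ is invertible. A form of rank $r$ is determined by these rows and columns:

$$\operatorname{cov}(x,y)=\sum_{k,l}\operatorname{cov}(x,y_l)\,(P^{-1})_{lk}\,\operatorname{cov}(x_k,y). \tag{2}$$

Like the operator model of [8], this identity involves no hidden system. We set

$$\alpha=\sigma_{\min}(P),\qquad K=2+r^{3/2}/\alpha .$$

## 3 Main Results

We state our only assumption, give a lower bound that limits what can follow from it, and then give the matching upper bound.

### 3.1 Assumptions

**Assumption 1.** The state $\omega$ is translation invariant and $\operatorname{cov}$ has finite rank.

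Equivalently, the density matrices of intervals are matrix product operators of bounded bond dimension. The assumption covers every stationary hidden Markov process, and every stationary state generated by a channel with finite quantum memory. It implies that $m$ and $K$ are finite, so no separate conditioning assumption is needed.

**Proposition 1.** There is a state $\omega^\circ$ on a qubit chain that satisfies Assumption 1 and has

$$I_\ell=\sum_{k\ge1}\frac1{k\,\big(4k^2(\ell+1)^2-1\big)}\ \ge\ \frac1{4(\ell+1)^2}.$$

The proof is in Appendix A.

### 3.2 Theoretical guarantees

**Theorem 2.** There is an absolute constant $c$ such that every state satisfying Assumption 1 obeys

$$I_\ell\le c\,m^4K^{10}\,\frac{(\log \ell)^{14}}{\ell^2}\qquad\text{for all }\ell\ge2 .$$

Together with Proposition 1, this shows that the worst-case decay exponent is exactly 2. The prefactor is polynomial in $m$, $r$ and $1/\alpha$, with no further dependence on the dimension of a site. We have not optimized the prefactor or the power of the logarithm.

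Since $e_k$ is nonincreasing, the theorem also gives a rate for the entropy density:

$$0\le S_{\ell+1}-S_\ell-h\le \frac2\ell\, I_{\lfloor \ell/2\rfloor}=\tilde{\mathcal O}(\ell^{-3}). \tag{3}$$

## 4 Results for Parent Hamiltonians

A Hamiltonian has *range $R$* if it is a sum of terms, each acting on at most $R$ consecutive sites. For $2\le R\le N$, define

$$\Delta(N,R)=\inf_{H\text{ of range }R}D\Big(\rho_{[1,N]}\,\Big\|\,e^{-H}/\operatorname{Tr}e^{-H}\Big).$$

**Theorem 3.** Every state satisfying Assumption 1 has

$$\Delta(N,R)\le c\,m^4K^{10}\,\frac{N(\log R)^{14}}{R^3}.$$

The state $\omega^\circ$ has $\Delta(N,R)\ge N/(36R)^3-1$.

So for any fixed relative entropy error, range $\tilde{\mathcal O}(N^{1/3})$ always suffices and range $\Omega(N^{1/3})$ is sometimes necessary. Neither statement restricts the strength of the interactions. See Appendix C for the proof.

## 5 Analysis Overview

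This section reduces Theorem 2 to three lemmas. Appendix B contains the full proof.

Fix a long finite interval $\Lambda$ and write $\rho=\rho_\Lambda$. All estimates are uniform in $\Lambda$. *Cut $j$* lies between sites $j$ and $j+1$, and all cuts are interior to $\Lambda$. Severing the chain there gives the state

$$\sigma_j=\rho_{\le j}\otimes\rho_{>j}.$$

Fix an integer $n\ge1$ and let $\xi=2^{-n}$. We will apply the estimates with $1/\xi$ equal to $\ell$ up to a logarithmic factor.

### 5.1 Bounding conditional information by the interaction of two cuts

Cuts $i<j$ divide $\Lambda$ into $A,B,C$. By (2), a measurement of $m$ sites can imitate everything beyond a cut, diluted by the factor $1/K$. This controls the conditional information of $\rho+\xi\sigma_i$ and of $\rho+\xi\sigma_j$. What remains is the mixed difference

$$\delta_{ij}=S(\rho+\xi\sigma_i)+S(\rho+\xi\sigma_j)-S(\rho)-S(\rho+\xi\sigma_i+\xi\sigma_j).$$

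**Lemma 4.** For all cuts $i<j$,

$$I(A:C|B)_\rho\le 2mK^2\xi^{-1}e_{j-i}+\xi^2+\delta_{ij}.$$

Since $e_\ell=I_\ell-I_{\ell+1}$, this forces $I_\ell$ to fall at a rate proportional to $\xi$ until it reaches the level $\xi^2+\delta_{ij}$. We therefore need $\delta_{ij}$ to be about $\xi^2$, at least on average.

### 5.2 Bounding the interaction by an inner product

For $t>0$, define

$$X_j(t)=\xi\sigma_j\mathbf 1[\sigma_j<4^nt],\qquad T_j(t)=(\rho+t)^{-1/2}X_j(t)(\rho+t)^{-1/2},\qquad W_j=T_j(1+T_j)^{-1}.$$

The operator $W_j(t)$ is large in the directions where $\xi\sigma_j$ outweighs $\rho+t$. These are the rare directions of cut $j$.

**Lemma 5.** For all cuts $i<j$,

$$\delta_{ij}\le 2(n+1)\int_0^\infty\operatorname{Tr}W_i(t)W_j(t)\,dt+2(n+2)\xi^2 .$$

### 5.3 Bounding the inner product by conditional information at shorter distances

The integral is an inner product, so its average over pairs of cuts is controlled by the norm of an average of the $W_j$. We average over the sets

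$$J_0=\{0\},\qquad J_{k+1}=J_k\cup\big(J_k+k2^k+2^{k+1}\big).$$

The set $J_k$ has $2^k$ points and largest element $k2^k$. The two halves of $J_{k+1}$ are at distance $2^{k+1}$. Put

$$M_n=\max\Big\{1,\ \max_{0\le k\le n}4^kI_{2^k}\Big\}.$$

**Lemma 6.** For every translate $J$ of $J_n$,

$$\int_0^\infty\Big\|2^{-n}\sum_{j\in J}W_j(t)\Big\|_2^2\,dt\le cKn^4\xi^2\sqrt{M_n}.$$

The quantity $M_n$ is what we are trying to bound, but it enters only through its square root. The three lemmas give $M_n\le c\,m^2K^5n^7\sqrt{M_n}$, and Theorem 2 follows.

## 6 Conclusion

Finite bond dimension and translation invariance force conditional mutual information to decay as an inverse square, up to logarithms. This determines the worst-case exponent for the range of a parent Hamiltonian. We do not know whether the logarithmic factors can be removed.

## A Proof of the Lower Bound

Write $\langle g\rangle$ for the mean of a function on the circle, $\hat g(k)$ for its Fourier coefficients, and $\eta$ for the binary entropy.

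A function $f$ with values in $[0,1]$ defines a gauge-invariant Gaussian state of fermion modes $b_j$, with $\omega(b_j^*b_k)=\hat f(j-k)$. The Jordan–Wigner transformation turns it into a translation-invariant qubit state. The entropy of $N$ consecutive sites is $\operatorname{Tr}\eta(G_N)$, where $G_N=(\hat f(j-k))_{j,k\le N}$ [20].

*Proof of Proposition 1.* Let $\omega^\circ$ correspond to $f(\theta)=\cos^2(\theta/2)$. Then $G_N$ is tridiagonal, with $1/2$ on the diagonal and $1/4$ next to it.

Only two pairs of Majorana operators have a nonzero contraction across any cut. By Wick's rule, the expectation of a left monomial times a right monomial is a sum of four product terms, one for each subset of these two contractions. Pauli strings of fixed left and right parity are such products of monomials, up to phases that factor across the cut. So Assumption 1 holds.

The eigenvalues of $G_N$ are $f(\pi k/(N+1))$ for $1\le k\le N$. Let $g=\eta\circ f$. From

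$$\log\sin^2(\theta/2)=-2\log2-2\sum_{k\ge1}\frac{\cos k\theta}{k} \tag{4}$$

we obtain $\hat g(0)=2\log2-1$ and $\hat g(\pm k)=-1/(k(k^2-1))$ for even $k\ge2$.

The function $g$ is even and vanishes at $0$ and $\pi$. Summing its Fourier series over $2(N+1)$ equally spaced points gives

$$S_N=(N+1)\sum_{k\in\mathbb Z}\hat g\big(2(N+1)k\big)=(N+1)(2\log 2-1)-\sum_{k\ge1}\frac1{k\big(4k^2(N+1)^2-1\big)}. \tag{5}$$

Substitute this into the definition of $I(A:C|B)$ and let $|A|,|C|\to\infty$. ∎

## B Analysis of the Decay Rate

### B.1 Consequences of the observable representation

Finite rank is used only through the next lemma.

**Lemma 7.** Let $X,Y$ be adjacent finite intervals, and let $Y'$ be the $m$ sites following $X$.

1. $\rho_{XY}\le K\,\rho_X\otimes\rho_Y$.
2. Some channel from $Y'$ to $Y$ maps $\rho_{XY'}$ to $K^{-1}\rho_{XY}+(1-K^{-1})\,\rho_X\otimes\rho_Y$.

Part 2 also holds with left and right exchanged.

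*Proof.* Define $F_l$ on $X$ and $H_k$ on $Y$ by $\operatorname{Tr}F_lx=\omega(x\otimes y_l)$ and $\operatorname{Tr}H_ky=\omega(x_k\otimes y)$. These operators are traceless, and $\pm F_l\le\rho_X$ and $\pm H_k\le\rho_Y$. By (2),

$$\rho_{XY}-\rho_X\otimes\rho_Y=\sum_{k,l}(P^{-1})_{lk}\,F_l\otimes H_k,\qquad \sum_{k,l}|(P^{-1})_{lk}|\le r\|P^{-1}\|_2\le K-2 .$$

For either sign $s=\pm1$,

$$\rho_X\otimes\rho_Y+sF_l\otimes H_k=\sum_{\epsilon=\pm1}\tfrac12(\rho_X+\epsilon F_l)\otimes(\rho_Y+\epsilon sH_k)\ge0. \tag{6}$$

So $\pm F_l\otimes H_k\le\rho_X\otimes\rho_Y$, which proves part 1.

For part 2, pick $(k,l)$ with probability $|(P^{-1})_{lk}|/K$, and let $s$ be the sign of that entry. Measure $Y'$ with the effects $(1+\epsilon y_l)/2$, and on outcome $\epsilon$ prepare the state $\rho_Y+\epsilon sH_k$. With the remaining probability, prepare $\rho_Y$. By (6), the output is as claimed. The mirrored statement has the same proof. ∎

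Part 1 and operator monotonicity of the logarithm give $I_\ell\le I_0\le\log K$.

**Lemma 8.** If cuts $i<j$ divide $\Lambda$ into $A,B,C$, then

$$I(A:C|B)_{\rho+\xi\sigma_j}\le mK^2\xi^{-1}e_{j-i}.$$

The same bound holds with $\sigma_i$ in place of $\sigma_j$.

*Proof.* Frenkel's formula [17] states that, for states $\tau$ and $\sigma$,

$$D(\tau\|\sigma)=\int_{\mathbb R}\frac{\operatorname{Tr}\big(\sigma+\gamma(\tau-\sigma)\big)_-}{\gamma^2\,|\gamma-1|}\,d\gamma .$$

Let $\tau_\gamma=\sigma_j+\gamma(\rho-\sigma_j)$ for real $\gamma$, and let $G(u)=I(A:C|B)_{\tau_u}$ for $0<u\le1$. The marginals of $\tau_u$ on $AB$ and on $C$ do not depend on $u$. Therefore

$$G(u)=D(\tau_u\|\tau_0)-D(\operatorname{Tr}_A\tau_u\,\|\operatorname{Tr}_A\tau_0),$$

and both terms are finite. Apply Frenkel's formula to each term and rescale $\gamma$:

$$G(u)=\int_{\mathbb R\setminus[0,1]}\frac{u^2\,\nu(\gamma)}{\gamma^2|\gamma-u|}\,d\gamma,\qquad \nu(\gamma)=\operatorname{Tr}(\tau_\gamma)_--\operatorname{Tr}(\operatorname{Tr}_A\tau_\gamma)_-\ge0 .$$

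If $0<s\le u<1$ and $\gamma\notin[0,1]$, then $|\gamma-s|/|\gamma-u|\le1/(1-u)$. Hence

$$G(u)\le \frac{u^2}{s^2(1-u)}\,G(s).$$

Take $s=1/K\le 1/2$ and $u=1/(1+\xi)$. By homogeneity,

$$I(A:C|B)_{\rho+\xi\sigma_j}=G(u)/u\le K^2\xi^{-1}G(1/K).$$

By Lemma 7, $\tau_{1/K}$ is produced by a channel acting on the $m$ sites after $B$. Data processing and (1) give $G(1/K)\le me_{j-i}$. The argument for $\sigma_i$ is the mirror image. ∎

### B.2 Proofs of Lemmas 4 and 5

For $Z,X,Y\ge0$ and $t>0$, put

$$L_t(Z;X,Y)=\log\frac{\det(Z+t+X)\,\det(Z+t+Y)}{\det(Z+t)\,\det(Z+t+X+Y)} .$$

Integrating to a finite upper limit and passing to the limit shows that

$$-x\log x=\int_0^\infty\big[\log(1+x/t)-x\log(1+1/t)\big]\,dt .$$

The linear terms cancel in a mixed difference, so

$$S(Z+X)+S(Z+Y)-S(Z)-S(Z+X+Y)=\int_0^\infty L_t(Z;X,Y)\,dt. \tag{7}$$

Let $T=(Z+t)^{-1/2}X(Z+t)^{-1/2}$ and $W=T(1+T)^{-1}$. Define $T'$ and $W'$ from $Y$ in the same way. Since $1+T+T'=(1+T)(1-WW')(1+T')$,

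$$L_t(Z;X,Y)=-\log\det(1-WW')\ge0. \tag{8}$$

The inequality holds because the eigenvalues of $WW'$ lie in $[0,1)$.

*Proof of Lemma 4.* For a region $Y$, let $\delta^Y$ be the mixed difference defining $\delta_{ij}$, computed on the marginals on $Y$. Abbreviate $I(A:C|B)_X$ to $\mathcal I(X)$. Then

$$\mathcal I(\rho)+\mathcal I(\rho+\xi\sigma_i+\xi\sigma_j)=\mathcal I(\rho+\xi\sigma_i)+\mathcal I(\rho+\xi\sigma_j)-\delta^{AB}-\delta^{BC}+\delta^B+\delta_{ij}.$$

The second term on the left is nonnegative. By (7) and (8), so are $\delta^{AB}$ and $\delta^{BC}$. The states $\rho,\sigma_i,\sigma_j$ agree on $B$, so

$$\delta^B=(1+2\xi)\log(1+2\xi)-2(1+\xi)\log(1+\xi)\le\xi^2 .$$

Lemma 8 bounds the first two terms on the right. ∎

*Proof of Lemma 5.* Let $X_j'(t)=\xi\sigma_j-X_j(t)\ge0$. For $Z\ge t$ and $X'\ge0$,

$$0\le\log\det(Z+X')-\log\det Z\le\operatorname{Tr}\log(1+X'/t).$$

Use the upper bound in the numerator of $L_t$ and the lower bound in its denominator:

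$$L_t(\rho;\xi\sigma_i,\xi\sigma_j)\le L_t(\rho;X_i,X_j)+\operatorname{Tr}\log(1+X_i'/t)+\operatorname{Tr}\log(1+X_j'/t).$$

Summing over the eigenvalues $q$ of $\sigma_j$ with multiplicity gives

$$\int_0^\infty\operatorname{Tr}\log(1+X_j'/t)\,dt=\sum_q\int_0^{q/4^n}\log\Big(1+\frac{\xi q}t\Big)dt=\xi^2\int_0^1\log\Big(1+\frac{2^n}x\Big)dx\le(n+2)\xi^2 .$$

The same bound holds for $i$.

Next, $T_i,T_j\le2^n$, so the eigenvalues of $W_iW_j$ lie in $[0,2^n/(1+2^n)]$. On this interval, convexity gives $-\log(1-z)\le2(n+1)z$. By (8),

$$L_t(\rho;X_i,X_j)\le2(n+1)\operatorname{Tr}W_iW_j .$$

Now integrate and use (7). ∎

### B.3 Rare directions are almost local

Let $\tau=\sum_ppP_p$ and $\sigma=\sum_qq\Pi_q$ be spectral decompositions of states with $\operatorname{supp}\tau\subseteq\operatorname{supp}\sigma$. For $\mu>0$, define the *filter* of the pair by

$$x_\mu=\sum_{p}\sum_{q>0}\frac q{q+\mu p}\,P_p\Pi_q .$$

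It keeps the part of $\sigma$ that exceeds $\mu\tau$.

**Lemma 9.** The filter satisfies

$$\|\tau^{1/2}x_\mu\|_2\le\mu^{-1/2},\qquad\|\tau^{1/2}\mu\,\partial_\mu x_\mu\|_2\le\mu^{-1/2}. \tag{9}$$

Let $\tilde\tau,\tilde\sigma$ be the marginals of $\tau,\sigma$ on a subsystem. Let $\tilde x_\mu$ be their filter, tensored with the identity. Then

$$\int_0^\infty\big\|(x_\mu-\tilde x_\mu)\sigma^{1/2}\big\|_2^2\,\frac{d\mu}{\mu^2}\le D(\tau\|\sigma)-D(\tilde\tau\|\tilde\sigma). \tag{10}$$

*Proof.* Consider the quadratic function

$$\Phi(x)=\|(1-x)\sigma^{1/2}\|_2^2+\mu\|\tau^{1/2}x\|_2^2 .$$

It splits over the mutually orthogonal blocks $P_px\Pi_q$. Minimizing each block shows that $x_\mu$ is a minimizer, with value

$$\varphi(\mu)=\sum_{p}\sum_{q>0}\frac{\mu pq}{q+\mu p}\operatorname{Tr}P_p\Pi_q .$$

Since $\varphi(\mu)\le\Phi(0)=1$, the first bound in (9) holds. Each block of $\mu\,\partial_\mu x_\mu$ is the corresponding block of $x_\mu$ times a number in $[-1,0]$. This gives the second bound.

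For $p,q>0$,

$$\int_0^\infty\Big[\frac{\mu p}{1+\mu}-\frac{\mu pq}{q+\mu p}\Big]\frac{d\mu}{\mu^2}=p\log\frac pq .$$

Summing with the weights $\operatorname{Tr}P_p\Pi_q$ gives

$$D(\tau\|\sigma)=\int_0^\infty\Big[\frac\mu{1+\mu}-\varphi(\mu)\Big]\frac{d\mu}{\mu^2}.$$

The same formula holds for the marginals, with their minimum $\tilde\varphi(\mu)$.

On operators supported in the subsystem, $\Phi$ depends only on the marginals. So $\Phi(\tilde x_\mu)=\tilde\varphi(\mu)$. Expanding $\Phi$ about its minimizer gives

$$\tilde\varphi(\mu)-\varphi(\mu)\ge\|(x_\mu-\tilde x_\mu)\sigma^{1/2}\|_2^2 .$$

Integrating proves (10). ∎

### B.4 Rare directions of different cuts are almost orthogonal

Let $\mathcal H$ be the Hilbert space of matrix-valued functions on $(0,\infty)$ with norm $\|w\|_{\mathcal H}^2=\int\|w(s)\|_2^2\,ds/s$. For $\lambda>0$ define

$$E_j(s)=\mathbf 1[s\le\sigma_j<2s],\qquad w_j^\lambda(s)=(1+\lambda\rho/s)^{-1}\sigma_j^{1/2}E_j(s).$$

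For a finite set $J$ of cuts, define

$$b_\lambda(J)=\sup\Big\|\sum_{j\in J}w_j^\lambda U_j\Big\|_{\mathcal H},$$

where the supremum is over measurable functions $U_j(s)$ with $\|U_j(s)\|\le1$. We use three properties.

- Since $\int E_j(s)\,ds/s\le\log 2<1$, we have $b_\lambda(\{j\})\le1$.
- The quantity $b_\lambda$ is subadditive over disjoint unions.
- It is nonincreasing in $\lambda$, because raising $\lambda$ multiplies all the $w_j^\lambda(s)$ on the left by the same contraction.

The last property lets us use a different value of $\lambda$ at each length scale.

**Lemma 10.** Let $J,J'$ be sets of $N$ cuts each. Suppose there are a cut $z$ and an integer $g\ge1$ with $\max J+g\le z\le\min J'-g$. Then

$$b_\lambda(J\cup J')\le\sqrt2\max\{b_\lambda(J),b_\lambda(J')\}+5N\sqrt{\lambda I_g}+3N\sqrt{K/\lambda}.$$

*Proof.* Let $\mathsf L$ and $\mathsf R$ be the parts of $\Lambda$ to the left and right of $z$. Let $x_{j,\mu}$ be the filter of $(\rho,\sigma_j)$. Let $\tilde x_{j,\mu}$ be the filter of their marginals on $\mathsf L$ if $j\in J$, and on $\mathsf R$ if $j\in J'$.

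For $j\in J$, the right side of (10) is the conditional mutual information between the sites $\le j$ and $\mathsf R$, given the sites in between. It is at most $I_g$. The same holds for $j\in J'$ by the mirror argument.

**Replacing each vector by a local one.** Let $\Pi_q$ be the eigenprojections of $\sigma_j$. Since $x_{j,\mu}\Pi_q=(1+\mu\rho/q)^{-1}\Pi_q$,

$$w_j^\lambda(s)=\sum_{q\in[s,2s)}x_{j,\lambda q/s}\,\sigma_j^{1/2}\Pi_q .$$

Define $\tilde w_j$ by the same formula with $\tilde x$ in place of $x$. Terms with different $q$ are orthogonal. Substituting $\mu=\lambda q/s$ in each term and using (10) gives

$$\|w_j^\lambda-\tilde w_j\|_{\mathcal H}^2=\int_\lambda^{2\lambda}\big\|(x_{j,\mu}-\tilde x_{j,\mu})\sigma_j^{1/2}\big\|_2^2\,\frac{d\mu}\mu\le2\lambda I_g=:\epsilon^2. \tag{11}$$

**Bounding the cross terms.** Fix contractions $U_j(s)$. By the fundamental theorem of calculus,

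$$\tilde w_j(s)=\tilde x_{j,\lambda}\,\sigma_j^{1/2}E_j(s)+\int_\lambda^{2\lambda}\big(\mu\,\partial_\mu\tilde x_{j,\mu}\big)\,\sigma_j^{1/2}\,\mathbf 1[\mu s/\lambda\le\sigma_j<2s]\,\frac{d\mu}\mu .$$

So $\tilde w_jU_j$ is a superposition, of total mass $1+\log2<2$, of functions $y\,\sigma_j^{1/2}V(s)$ with the following properties.

- The operator $y$ does not depend on $s$, and it acts on the half of the chain that contains $j$.
- By (9), $\|\rho_{\mathsf L}^{1/2}y\|_2\le\lambda^{-1/2}$ if $j\in J$, and $\|\rho_{\mathsf R}^{1/2}y\|_2\le\lambda^{-1/2}$ if $j\in J'$. These norms are taken on that half.
- $V(s)V(s)^*\le E_j(s)$, so $\int VV^*\,ds/s\le1$.

Take one such function $y\sigma_i^{1/2}V$ with $i\in J$, and one $y'\sigma_j^{1/2}V'$ with $j\in J'$. Their inner product is

$$\operatorname{Tr}\Big[\sigma_i^{1/2}(y^*\otimes y')\,\sigma_j^{1/2}\int V'(s)V(s)^*\,\frac{ds}s\Big].$$

The integral is a contraction by Cauchy–Schwarz. Lemma 7, applied at the cut $z$, gives

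$$\sigma_i\le K\,(\sigma_i)_{\mathsf L}\otimes\rho_{\mathsf R},\qquad\sigma_j\le K\,\rho_{\mathsf L}\otimes(\sigma_j)_{\mathsf R}.$$

If $0\le X\le Y$, then $X^{1/2}$ equals $Y^{1/2}$ times a contraction on the right. Hence the inner product has modulus at most

$$K\,\big\|(\sigma_i)_{\mathsf L}^{1/2}\,y^*\rho_{\mathsf L}^{1/2}\big\|_1\,\big\|\rho_{\mathsf R}^{1/2}\,y'(\sigma_j)_{\mathsf R}^{1/2}\big\|_1\le K\,\|\rho_{\mathsf L}^{1/2}y\|_2\,\|\rho_{\mathsf R}^{1/2}y'\|_2\le K/\lambda .$$

Integrating over both superpositions gives

$$|\langle\tilde w_iU_i,\tilde w_jU_j\rangle_{\mathcal H}|\le4K/\lambda\qquad(i\in J,\ j\in J'). \tag{12}$$

**Combining the bounds.** Let $b=\max\{b_\lambda(J),b_\lambda(J')\}$. By (11), the sum of the $\tilde w_jU_j$ over either set has norm at most $b+N\epsilon$. By (12), and (11) again,

$$\Big\|\sum_{j\in J\cup J'}w_j^\lambda U_j\Big\|_{\mathcal H}\le2N\epsilon+\sqrt{2(b+N\epsilon)^2+8KN^2/\lambda}\le\sqrt2\,b+(2+\sqrt2)N\epsilon+N\sqrt{8K/\lambda}.$$

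Substituting the value of $\epsilon$ finishes the proof. ∎

**Corollary 11.** Let $J$ be a translate of $J_n$. For every integer $k\ge0$,

$$2^{-n}\,b_{2^k}(J)\le5(n+1)\sqrt K\,M_n^{1/4}\,2^{-\min\{k,n\}/2}.$$

*Proof.* Write $M=M_n$ and $\lambda_k=2^k/\sqrt M$. We claim that for $k\le n$, every translate $J'$ of $J_k$ satisfies

$$b_{\lambda_k}(J')\le5(k+1)\sqrt K\,M^{1/4}\,2^{k/2}.$$

This holds for $k=0$. For the inductive step, apply Lemma 10 to the two halves of a translate of $J_{k+1}$, with $N=g=2^k$ and $\lambda=\lambda_k$. Since $I_{2^k}\le M4^{-k}$ and $K\ge2$, the two error terms add up to at most

$$(5+3\sqrt K)\,M^{1/4}\,2^{k/2}\le5\sqrt K\,M^{1/4}\,2^{(k+1)/2}.$$

Raising $\lambda_k$ to $\lambda_{k+1}$ cannot increase $b$, so the claim follows.

For $k\le n$, the set $J$ is a disjoint union of $2^{n-k}$ translates of $J_k$, and $2^k\ge\lambda_k$. Subadditivity and monotonicity give the result. The case $k>n$ follows from $k=n$ by monotonicity. ∎

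### B.5 Proof of Lemma 6

A bar denotes the average over $j\in J$. For a matrix-valued function $F$, write $\|F\|_{L^2}^2=\int_0^\infty\|F(t)\|_2^2\,dt$. Put

$$R_j=(\rho+t+X_j)^{-1},\qquad Y_j=(\rho+t)^{1/2}W_j(\rho+t)^{1/2}=X_jR_j(\rho+t).$$

The operator $Y_j$ is the parallel sum of $\rho+t$ and $X_j(t)$ [21]. That is,

$$\langle v,Y_jv\rangle=\min_{v=v_1+v_2}\ \langle v_1,(\rho+t)v_1\rangle+\langle v_2,X_j(t)v_2\rangle .$$

Both $\rho+t$ and $X_j(t)$ are nondecreasing in $t$, so $\bar Y(t)$ is nondecreasing too.

**Restricting to small eigenvalues of $\rho$.** Let $Q_0(t)=\mathbf 1[\rho\le t]$, and let $Q_k(t)=\mathbf 1[2^{k-1}t<\rho\le2^kt]$ for $k\ge1$. Define

$$F(t)=t^{-1}Q_0(t)\,\bar Y(t)\,Q_0(t).$$

We have $\bar W=\sum_k\bar W^{1/2}Q_k\bar W^{1/2}$, and the $k$-th term has the same Hilbert–Schmidt norm as $Q_k\bar WQ_k$.

On the range of $Q_k(t)$ we have $\rho+t\ge2^{k-1}t$. Also $Q_k(t)\le Q_0(2^kt)$ and $0\le\bar Y(t)\le\bar Y(2^kt)$. Therefore

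$$\|\bar W(t)\|_2\le\sum_{k\ge0}\|Q_k\bar WQ_k\|_2\le\sum_{k\ge0}\frac{\|Q_k\bar Y(t)Q_k\|_2}{2^{k-1}t}\le2\sum_{k\ge0}\|F(2^kt)\|_2 .$$

Rescaling $t$ in each term gives

$$\|\bar W\|_{L^2}\le2\sum_{k\ge0}2^{-k/2}\|F\|_{L^2}\le7\|F\|_{L^2}.$$

Now $F=Q_0\,\overline{X_jR_j}\,(1+\rho/t)Q_0$ and $\|(1+\rho/t)Q_0\|\le2$. Using this norm bound once on each side, we obtain

$$\|\bar W\|_{L^2}\le28\,\big\|(1+\rho/t)^{-1}\,\overline{X_jR_j}\big\|_{L^2}. \tag{13}$$

**Splitting by the eigenvalues of $\sigma_j$.** Insert into (13) the decomposition

$$X_j(t)=\xi\sigma_j\mathbf 1[\sigma_j<t]+\sum_{k=0}^{2n-1}\xi\sigma_jE_j(2^kt).$$

For the first term, use $\|R_j\|\le1/t$. For each $j$, its squared norm is at most

$$\xi^2\sum_q\int_q^\infty q^2t^{-2}\,dt=\xi^2,$$

where $q$ runs over the positive eigenvalues of $\sigma_j$ with multiplicity. So its average over $j$ has norm at most $\xi$.

For the term indexed by $k$, set $s=2^kt$. Then

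$$(1+\rho/t)^{-1}\,\xi\sigma_jE_j(s)R_j=w_j^{2^k}(s)\,V_j,\qquad V_j=\xi\sigma_j^{1/2}E_j(s)R_j .$$

There are two bounds on $V_j$. First, $\|V_j\|\le\xi\sqrt{2s}/t$. Second, $\xi\sigma_jE_j(s)\le X_j\le R_j^{-1}$ gives $V_j^*V_j\le\xi R_j\le\xi/t$. Together they yield

$$\|V_j\|\le\sqrt2\,\xi\,2^{\min\{k,n\}/2}\,t^{-1/2}.$$

Since $dt/t=ds/s$, the definition of $b$ and Corollary 11 bound the $L^2$ norm of the averaged term by

$$\sqrt2\,\xi\,2^{\min\{k,n\}/2}\cdot2^{-n}b_{2^k}(J)\le5\sqrt2\,(n+1)\sqrt K\,M_n^{1/4}\,\xi .$$

There are $2n$ such terms. By (13), $\|\bar W\|_{L^2}\le c\,n^2\sqrt K\,M_n^{1/4}\xi$. Squaring proves the lemma. ∎

### B.6 Proof of Theorem 2

Fix $n\ge1$. For $\ell>n2^n$, define

$$\bar I_\ell=4^{-n}\sum_{i,j\in J_n}I_{\ell+j-i}.$$

Average Lemmas 4 and 5 over all pairs with one cut in $J_n$ and the other in $J_n+\ell$. The averaged integral is the inner product of two averages of the $W_j$. By Cauchy–Schwarz and Lemma 6, it is at most $cKn^4\xi^2\sqrt{M_n}$.

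Let $\Lambda$ increase to $\mathbb Z$, and use $e_k=I_k-I_{k+1}$. We obtain

$$\bar I_\ell\le\Gamma\,(\bar I_\ell-\bar I_{\ell+1})+\beta,\qquad\Gamma=2mK^22^n,\qquad\beta=cKn^54^{-n}\sqrt{M_n}.$$

Equivalently, $\bar I_{\ell+1}-\beta\le(1-1/\Gamma)(\bar I_\ell-\beta)$.

Start at $\ell=n2^n+1$, where $\bar I_\ell\le\log K$, and iterate $\lceil2n\Gamma\rceil$ times. The result is at most $\beta+4^{-n}\log K$. Since $I_{\ell+n2^n}\le\bar I_\ell$, we conclude that

$$I_\ell\le cKn^54^{-n}\sqrt{M_n}\qquad\text{whenever }\ell\ge5mK^2\,n2^n. \tag{14}$$

It remains to remove $M_n$ from the right side. Let $k\ge0$. If $2^k<10mK^2$, then $4^kI_{2^k}\le100\,m^2K^4\log K$.

Otherwise, let $n\ge1$ be the largest integer with $5mK^2n2^n\le2^k$. Then $n\le k$ and $2^k<20mK^2n2^n$. By (14),

$$4^kI_{2^k}\le c\,m^2K^5k^7\sqrt{M_k}.$$

The right side is nondecreasing in $k$. Taking the maximum over all smaller indices gives, for every $k\ge1$,

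$$M_k\le c\,m^2K^5k^7\sqrt{M_k}.$$

Since $M_k$ is finite, $M_k\le c\,m^4K^{10}k^{14}$.

Finally, for $\ell\ge2$ and $k=\lfloor\log_2\ell\rfloor$, we have $I_\ell\le I_{2^k}\le4M_k/\ell^2$. ∎

## C Parent Hamiltonians

*Proof of Theorem 3.* The Gibbs variational principle gives

$$D\big(\rho\,\|\,e^{-H}/\operatorname{Tr}e^{-H}\big)=\max_\tau\big[S(\tau)+\operatorname{Tr}(\rho-\tau)H\big]-S(\rho),$$

where $\tau$ ranges over states. The Hamiltonians of range $R$ form a vector space. The bracket is affine in $H$, and it is concave and continuous on the compact convex set of states. The minimax theorem therefore yields, as in [2],

$$\Delta(N,R)=\max\big\{S(\tau):\ \tau\text{ agrees with }\rho_{[1,N]}\text{ on every }R\text{ consecutive sites}\big\}-S_N. \tag{15}$$

**Upper bound.** For any $\tau$ in (15), strong subadditivity gives $S(\tau)\le S_{R-1}+(N-R+1)h_{R-1}$. Also $S_N\ge S_{R-1}+(N-R+1)h$. Hence $\Delta(N,R)\le Ne_{R-1}$. Apply (3) and Theorem 2 if $R\ge5$, and $e_{R-1}\le\log K$ otherwise.

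**Lower bound.** We use the notation of Appendix A, and construct a state with the same local marginals as $\omega^\circ$ but more entropy. Let

$$v(\theta)=\cos\big((4R+1)\theta\big)\Big(\frac{\sin R\theta}{R\sin\theta}\Big)^2,\qquad\tilde f=f+\frac{f(1-f)\,v}{108}.$$

The squared factor is a Fejér kernel in $2\theta$, with maximum $1$ and mean $1/R$. So the Fourier coefficients of $v$ are nonnegative and sum to one. They are supported on odd $k$ with $2R+3\le|k|\le6R-1$.

We have $0\le\tilde f\le1$ and $f(1-f)=\frac14\sin^2\theta$. Thus $\tilde f$ and $f$ have the same coefficients for $|k|\le2R$, and the Gaussian state $\tau$ defined by $\tilde f$ is admissible in (15).

By (4), the function

$$f(1-f)\,\eta'(f)=\tfrac14\sin^2\theta\,\log\tan^2(\theta/2)$$

has coefficient $1/(|k|(k^2-4))$ at odd $|k|\ge3$. Therefore

$$\langle f(1-f)\,\eta'(f)\,v\rangle\ge\frac1{216R^3}.$$

Also,

$$\langle f(1-f)\,v^2\rangle\le\frac1{4R^2}\Big\langle\Big(\frac{\sin R\theta}{R\sin\theta}\Big)^2\Big\rangle=\frac1{4R^3}.$$

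Binary relative entropy is at most the $\chi^2$ divergence, so

$$\eta(\tilde f)\ge\eta(f)+\eta'(f)(\tilde f-f)-\frac{(\tilde f-f)^2}{f(1-f)} .$$

Averaging over the circle gives

$$\langle\eta(\tilde f)\rangle-\langle\eta(f)\rangle\ge\Big(\frac1{108\cdot216}-\frac1{4\cdot108^2}\Big)\frac1{R^3}=\frac1{(36R)^3}.$$

The eigenvalues of the correlation matrix of $\tau$ are $\langle\tilde f\,|u_k|^2\rangle$, where $u_k$ is the Fourier transform of the $k$-th eigenvector. These functions satisfy $\langle|u_k|^2\rangle=1$ and $\sum_k|u_k|^2=N$. Jensen's inequality then gives $S(\tau)\ge N\langle\eta(\tilde f)\rangle$.

On the other hand, (5) gives $S_N\le N\langle\eta(f)\rangle+1$. By (15), $\Delta(N,R)\ge N/(36R)^3-1$. ∎
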